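# Markov Perfect Equilibria in Stationary, Non-Degenerate Games of Impulse Control and Stopping in which Injections Benefit the Stopper

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor makes costly capital injections into a firm whose state follows a jump-diffusion. A second player, with a different objective, may stop the game, and ruin occurs when the state leaves an open set. The known verification theorems for this game yield a Nash equilibrium only after a smooth solution of a system of quasi-variational inequalities has been found. We prove, in every dimension and without that hypothesis, that an exact Markov perfect equilibrium exists. The players randomise privately and use no public signal.

We assume a discounted infinite horizon, bounded time-homogeneous data, a uniformly elliptic diffusion and non-singular jumps of finite intensity. Injections lead into a fixed compact set at a strictly subadditive cost, and every affordable injection strictly benefits the stopper. We also give an example which satisfies these assumptions and has no equilibrium in hitting times.

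## 1 Introduction

A firm that is short of liquidity often depends on two parties. One can recapitalise it and pays a transaction cost for doing so. The other can withdraw and so wind it up. The first may inject in order to forestall a withdrawal, while the second may stay only because an injection is expected.

Mguni [Mgu18a] formulated stochastic differential games of impulse control and stopping for problems of this kind. His main result for non-zero-sum payoffs, Theorem 7.1 there, is conditional. If two smooth functions solve a coupled system of quasi-variational inequalities (QVIs), then the exit times of the associated continuation regions form a Nash equilibrium from every initial state. The theorem does not say whether such functions, or any equilibrium, exist.

The objective of this paper is to replace that hypothesis by conditions on the data. We do so for stationary games with non-degenerate noise, under assumptions A.1–A.5 below. The conclusion has to allow randomisation, because equilibria in exit times can fail to exist under the same assumptions.

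### Theoretical Background

Impulse control describes interventions whose cost is bounded away from zero; see [BL82]. For a single controller, and in zero-sum games, the value solves one QVI and can be constructed by monotone methods. In a non-zero-sum game, each player's payoff is prescribed on the set where the other player acts. The payoffs can therefore change discontinuously with those sets, and there is in general no comparison principle. Moreover, the controller chooses the *point* at which the process restarts. In dimension two or more he can exploit sets that the diffusion never hits, so an equilibrium for almost every initial state is not enough.

### Organisation

Sec. 2 describes an investment problem and Sec. 3 reviews earlier work. Sec. 4 defines the game and Sec. 5 states the existence theorem. In Sec. 6 we give a verification theorem that needs no smoothness, and in Sec. 7 we show that its hypotheses can be met. Sec. 8 contains examples. The standard facts (T1)–(T5) used in the proofs are stated in the Appendix.

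## 2 Investment Problem

A firm has $p$ business lines. Their liquidities follow a geometric Lévy process with non-degenerate Brownian part and compound Poisson shocks. The state is the vector of log-liquidities, and the firm is solvent while the state lies in an open set $S$.

An investor may move the state from $x$ to any $y$ in a compact set $K\subset S$. With $z=y-x$, this costs him

$$c_1(x,y)=\min\Big\{L,\ \kappa+\sum_{j=1}^p\Big(\lambda z_j+\frac{\lambda'}{z_j}\Big)\Big\}\quad\text{if } z\in(0,\infty)^p,\qquad c_1(x,y)=L\quad\text{otherwise}.\tag{2.1}$$

Here $\kappa,\lambda,\lambda'>0$ are a fixed cost, a proportional cost and a surcharge on small injections. The constant $L$ is prohibitively large.

A partner bears no part of this cost and may wind up the firm at any time. She then receives a liquidation value that increases strictly in each liquidity. Each party has a running profit and a terminal payoff. We ask whether there are policies, unaffected by past play, that are best responses to each other from every state. Example 8.1 shows that there are.

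## 3 Current Literature

Zero-sum games of impulse control and stopping go back at least to Stettner [Ste82]. They were studied by viscosity methods in [Mgu18b], whose conclusion raises the existence question for non-zero-sum payoffs. Perninge [Per23] proved that path-dependent zero-sum games have a value.

For non-zero-sum payoffs, the closest work after [Mgu18a] is that of Campi and De Santis [CD20]. They prove a verification theorem and construct threshold equilibria in a one-dimensional linear model. Aïd et al. [ABCCV20] prove a verification theorem for two impulse controllers. Perninge [Per26] obtains $\varepsilon$-Nash equilibria when the controller uses classical controls. He allows degenerate, path-dependent dynamics.

Exact Markov perfect equilibria are known for some games in which both players only stop. Décamps, Gensbittel and Mariotti [DGM24] and Christensen and Schultz [CS24] prove existence for wars of attrition driven by one-dimensional diffusions. The former also show that randomisation can be necessary. Christensen and Oliú [CO26] construct equilibria in symmetric preemption games, including some multidimensional ones. In all these games the reward for acting is given in advance. The reward for an injection is itself an equilibrium payoff.

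### Contributions

To our knowledge, Theorem 5.1 is the first existence theorem for exact Markov perfect equilibria in non-zero-sum games of impulse control and stopping, beyond explicitly solved models. Under A.1–A.5 it holds in any dimension and for any open solvency region. It does not require the controller to prefer being stopped to acting, so it covers preemptive injections.

Several tools are borrowed.

- Penalisation is classical [BL82], and obtaining a Markov equilibrium as a limit of equilibria of restricted games is the method of [CS24].
- Lemmas 7.2 and 7.4 adapt results of Baxter, Dal Maso and Mosco [BDM87] and Baxter and Chacon [BC89] on limits of multiplicative functionals. They also use Walsh's perfection argument [Wal72].

The steps specific to our problem are a time-reversal argument that keeps the players' randomisations independent in the limit (Lemma 7.3), and the analysis of payoffs at injection targets (Lemma 7.5 and Step 4 of the main proof).

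## 4 Description of The Game

### The Dynamics: Canonical Description

Let $S\subset\mathbb R^p$ be open, let $K\subset S$ be compact and non-empty, and let $r>0$ be the discount rate. Without interventions the state obeys

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t+\int\gamma(X_{t-},z)\,N(dt,dz).\tag{4.1}$$

Here $B$ is a Brownian motion and $N$ is an independent Poisson measure with intensity $dt\,\nu(dz)$. The total mass $\bar\nu$ of $\nu$ is finite.

We divide play into *spells*, separated by jumps and injections. From now on $X$ denotes the diffusion without jumps, on the space of continuous paths. It has laws $\mathbb P_x$, semigroup $P_t$, shifts $\theta_t$ and the usual augmented filtration $(\mathcal F_t)$. Put $\zeta=\inf\{t\ge0:X_t\notin S\}$. Adjoin to $K$ an isolated point $\dagger$, meaning "no injection", and write $K^\dagger=K\cup\{\dagger\}$.

**Definition 4.1.** A *rule* for player I is a probability kernel $u(dt,dy)$ from paths to $[0,\infty]\times K^\dagger$ such that $u([0,t]\times F)$ is $\mathcal F_t$-measurable for every $t$ and Borel $F$. It is carried by $\{t\le\zeta\}$, and the mark $y$ can equal $\dagger$ only if $t=\zeta$. A rule $v(dt)$ for player II is defined in the same way, without the mark.

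A spell that starts at $x$ uses a fresh path $X$ with law $\mathbb P_x$ and an independent exponential time $\xi$ of rate $\bar\nu$. Given $X$, the players draw $(\tau,\eta)$ from $u$ and $\rho$ from $v$ *independently*. One of three things happens.

1. If $\xi<\tau\wedge\rho$, a new spell starts at $X_\xi+\gamma(X_\xi,z)$, where $z$ has law $\nu/\bar\nu$.
2. Otherwise, if $\tau\le\rho$ and $\eta\in K$, player I moves the state from $X_\tau$ to $\eta$. Player II replies at once. Either she ends the game at $\eta$, or a new spell starts there.
3. In the remaining cases the game ends at $X_{\tau\wedge\rho}$, by stopping or by ruin.

As in [Mgu18a], an injection made at the moment of stopping counts. Player I may also rescue the firm at the moment it leaves $S$.

A *strategy* chooses the rule for each spell, and for player II also the reply probabilities, as measurable functions of the whole history. Let $\mathbf X$ be the resulting state process and $T_*$ the end of the game. Suppose the $m$th injection occurs at time $\tau_m$ and moves the state from $x_m$ to $y_m$. Player $i$ maximises

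$$J_i(x)=\mathbb E\Big[\int_0^{T_*}e^{-rt}f_i(\mathbf X_t)\,dt-\sum_m e^{-r\tau_m}c_i(x_m,y_m)+e^{-rT_*}G_i(\mathbf X_{T_*})\Big].\tag{4.2}$$

Discounted terms at an infinite time are zero. If $\mathbb E\sum_me^{-r\tau_m}=\infty$, which includes the case of accumulating injections, then $J_1=-\infty$. We shall see that this cannot happen when player I uses his equilibrium strategy.

The *survival function* of a rule is $\Lambda_t=u((t,\infty]\times K^\dagger)$. We write $u^s$ for the rule restarted at time $s$, that is, $u\circ\theta_s$ with its time coordinate increased by $s$.

**Definition 4.2.** A rule is *Markov* if, for every $x$, $\mathbb P_x$-a.s.,

$$u|_{(s,\infty]}=\Lambda_s\,u^s\qquad\text{for all }s\ge0.\tag{4.3}$$

A *Markov strategy* uses the same Markov rule in every spell. For player II it also specifies a Borel function $q:K\to[0,1]$, her probability of ending the game after an injection to $y$.

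Identity (4.3) makes $\Lambda$ a multiplicative functional, as in [DGM24]. It allows the target to depend on the path during an arbitrarily short time before the injection, for example on the side from which a threshold is reached. The target cannot depend on anything earlier.

**Definition 4.3.** A pair of Markov strategies is a *Markov perfect equilibrium* if, from every $x\in\mathbb R^p$, neither player gains by changing to any other strategy, and if the reply $q(y)$ is optimal for player II at every $y\in K$.

### Standing Assumptions

**A.1.** The functions $\mu$ and $\sigma$ are bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly positive definite.

**A.2.** The function $\gamma$ is Borel. For every Lebesgue-null Borel set $F$, we have $\nu\{z:x+\gamma(x,z)\in F\}=0$ for a.e. $x$.

**A.3.** The $f_i$ are bounded and Borel. The $G_i:\mathbb R^p\to\mathbb R$ and $c_i:\mathbb R^p\times K\to\mathbb R$ are bounded and uniformly continuous.

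**A.4.** There is $\kappa>0$ such that $c_1\ge\kappa$ and $c_1(x,y')\le c_1(x,y)+c_1(y,y')-\kappa$ for all $x\in\mathbb R^p$ and $y,y'\in K$.

Put $C_i=\max\{\|G_i\|_\infty,\|f_i\|_\infty/r\}$. Call an injection $(x,y)$ *affordable* if $c_1(x,y)\le2C_1+1$. Any other injection costs more than player I could ever gain.

**A.5.** There is $d>0$ such that $G_2(y)-c_2(x,y)\ge G_2(x)+d$ for every affordable $(x,y)$.

Assumption A.2 holds if $\nu=0$ or $\gamma(x,z)=z$. Assumption A.4 holds for a fixed cost plus a non-negative subadditive cost. Assumption A.5 says that player II would rather stop just after an injection than just before it.

### Notation

The intervention operator is $\mathcal M\psi(x)=\sup_{y\in K}[\psi(y)-c_1(x,y)]$. We put $\beta=r+\bar\nu$ and $\mathcal J\phi(x)=\int\phi(x+\gamma(x,z))\,\nu(dz)$.

We write $\mathbb P$ for the law of $X$ when $X_0$ is standard Gaussian. The arrow $\rightharpoonup$ denotes weak* convergence in $L^\infty(\mathbb R^p)$ or $L^\infty(\mathbb P)$.

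Constants $C$, increasing functions $\omega$ with $\omega(0+)=0$, and sequences $\delta_n\to0$ depend only on the data. They may be enlarged from line to line. If $F$ is bounded and uniformly continuous, with bound and modulus determined by the data, then

$$\mathbb E_x\sup_{t\le T}|F(X_t)-F(x)|\le\omega(\mathbb E_xT)\tag{4.4}$$

for every stopping time $T$, randomised or not. We use this estimate without further mention.

## 5 Statement of Main Results

**Theorem 5.1.** *Under A.1–A.5, the game of Sec. 4 has a Markov perfect equilibrium. Its payoffs are bounded Borel functions of the initial state, and it uses only affordable injections.*

No regularity of $\partial S$, of the payoff functions or of any free boundary is assumed. Corollary 7.6 gives the obstacle conditions that the equilibrium satisfies. Example 8.2 shows that the theorem is false if the players must use hitting times.

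The setting is narrower than that of the conditional theorem in [Mgu18a]. We do not treat finite horizons, degenerate diffusions, infinite jump activity or target sets that vary with the state. Nor do we claim that the payoffs solve the QVIs classically.

## 6 A Verification Theorem without Smoothness

We first reduce the game to a single spell. Let $\phi_i$ be bounded Borel functions on $\mathbb R^p$, representing the payoffs after a jump. Let $\psi_i$ be bounded Borel functions on $K$, representing the payoffs after an injection. Put

$$Y^i_t=\int_0^te^{-\beta s}(f_i+\mathcal J\phi_i)(X_s)\,ds+e^{-\beta t}G_i(X_t),\qquad \Delta_i(x,y)=\psi_i(y)-c_i(x,y)-G_i(x),\tag{6.1}$$

and $\Delta_i(x,\dagger)=0$. After integrating out $\xi$, the payoff of one spell is $\Phi_i(x;u,v)=\mathbb E_xZ_i(u,v)$, where

$$Z_i(u,v)=\iint\Big[Y^i_{t\wedge s}+1_{\{t\le s\}}e^{-\beta t}\Delta_i(X_t,y)\Big]u(dt,dy)\,v(ds).\tag{6.2}$$

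**Theorem 6.1.** *Assume A.1–A.5. Let $\hat u$ and $(\hat v,q)$ be Markov strategies, with $\hat u$ using only affordable injections. Let $\phi_1,\phi_2$ be bounded and Borel, and put $\psi_i=qG_i+(1-q)\phi_i$. Suppose that:*

*(i) $\psi_2=\phi_2\vee G_2$ on $K$;*

*(ii) for all $x$ and all rules $u,v$,*
$$\phi_1(x)=\Phi_1(x;\hat u,\hat v)\ge\Phi_1(x;u,\hat v),\qquad \phi_2(x)=\Phi_2(x;\hat u,\hat v)\ge\Phi_2(x;\hat u,v).$$

*Then the strategies form a Markov perfect equilibrium with payoffs $\phi_1,\phi_2$.*

*Proof.* Let player $i$ deviate, and let $T_j$ be the end of the $j$th spell. Condition on the history at the start of each spell and apply (i) and (ii). This gives

$$\phi_i(x)\ge\mathbb E\Big[\text{payoff of player $i$ in the first $j$ spells}+e^{-rT_j}\phi_i(\mathbf X_{T_j})1_{\{\text{play continues}\}}\Big],\tag{6.3}$$

with equality if nobody deviates.

Put $D=\mathbb E\sum_me^{-r\tau_m}$. If $D<\infty$, spells do not accumulate, and dominated convergence gives $\phi_i\ge J_i$, again with equality if nobody deviates. If player I deviates and $D=\infty$, then $J_1=-\infty$.

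It remains to show that $D<\infty$ whenever player I uses $\hat u$. Choose $G\in C_b^2$ with $\|G-G_2\|_\infty\le d/4$. By A.5,
$$d/2\le-c_2(x_m,y_m)+G(y_m)-G(x_m).$$
Multiply by $e^{-r\tau_m}$, sum over the first $j$ spells and take expectations. The terms in $-c_2$ are bounded above, uniformly in $j$, by (6.3) with $i=2$. The terms in $G$ are bounded uniformly in $j$ by Dynkin's formula. Hence $D<\infty$. Optimality of the reply is condition (i). $\square$

## 7 Existence of Equilibria with Non-Zero-Sum Payoff

### Heuristic Analysis of The Problem

This paragraph only motivates the proof. When both players act at bounded rates, a fixed point is easy to find. Two things can go wrong as the bounds are removed. First, both players might act on the same fine-grained set, so that their actions become correlated in the limit. Assumption A.5 makes a stop followed quickly by an injection unlikely, and time reversal rules out the opposite order. Second, player I might aim at a tiny stopping region that disappears in the limit. The reply $q$ retains the effect of such regions, and Harnack's inequality shows that player II is indifferent at such targets.

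### Games with Bounded Rates

A *rule with rate $a$*, for a bounded Borel function $a\ge0$ on $S$, is a Markov rule with
$$\Lambda_t=1_{\{t<\zeta\}}\exp\Big(-\int_0^ta(X_s)\,ds\Big).$$
Fix finite sets $K_n\subset K$ that converge to $K$ in the Hausdorff metric. Given functions $\phi_1^n,\phi_2^n$, put

$$\begin{aligned}A_n(x)&=\max_{y\in K_n}[\phi_1^n(y)-c_1(x,y)],\qquad w_n=\phi_2^n-G_2,\qquad\Sigma_n=\{x\in S:w_n(x)\le0\},\\ \Gamma_n&=\{(x,y)\in\mathbb R^p\times K_n:\ \phi_1^n(y)-c_1(x,y)\ge\max(A_n(x),-C_1)-1/n\}.\end{aligned}\tag{7.1}$$

Let $Y^{i,n}$, $\Delta_i^n$ and $Z_i^n$ be given by (6.1)–(6.2) with $\phi_i=\phi_i^n$, $\psi_1=\phi_1^n$ and $\psi_2=\phi_2^n\vee G_2$. If $|\phi_1^n|\le C_1$, then every pair in $\Gamma_n$ is affordable, and so $\Delta_2^n\ge d$ on $\Gamma_n$.

**Lemma 7.1.** *There are functions $\phi_1^n,\phi_2^n$, continuous on $S$ and bounded uniformly in $n$, with $|\phi_1^n|\le C_1$, and rules $u_n,v_n$ with rates $a_n,b_n$, that have the following properties. The rule $u_n$ uses only injections in $\Gamma_n$, the rate $a_n$ vanishes where $\phi_1^n>A_n$, and $b_n$ vanishes off $\Sigma_n$. For every $x$ and every stopping time $T\le\infty$, with $(\tau,\eta)$ drawn from $u_n$ and $\rho$ from $v_n$,*

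$$\phi_i^n(x)=\mathbb E_x\big[Y^{i,n}_{T\wedge\tau\wedge\rho}+1_{\{\tau\le T\wedge\rho\}}e^{-\beta\tau}\Delta_i^n(X_\tau,\eta)+1_{\{T<\tau\wedge\rho\}}e^{-\beta T}(\phi_i^n-G_i)(X_T)\big],\tag{7.2}$$

$$\phi_1^n(x)\ge\mathbb E_x\big[Y^{1,n}_{T\wedge\rho}+1_{\{T<\rho\}}e^{-\beta T}(\phi_1^n-G_1)(X_T)\big],\tag{7.3}$$

$$\phi_2^n(x)\ge\mathbb E_x\big[Y^{2,n}_{T\wedge\tau}+1_{\{\tau\le T\}}e^{-\beta\tau}\Delta_2^n(X_\tau,\eta)+1_{\{T<\tau\}}e^{-\beta T}w_n(X_T)\big].\tag{7.4}$$

*Moreover,*

$$\phi_1^n\ge A_n-\delta_n\ \text{ and }\ w_n\ge-\delta_n\ \text{ on }\mathbb R^p,\qquad|\phi_1^n-A_n\vee G_1|\le\delta_n\ \text{ off }S,\tag{7.5}$$

$$\mathbb P_z(\tau\le T,\ \eta\ne\dagger)+\mathbb E_z[w_n^+(X_T);\,T<\zeta]\le\omega(\mathbb E_zT)+\delta_n\qquad\text{for }z\in\Sigma_n.\tag{7.6}$$

*Proof.* *The fixed point.* Put $\alpha=\kappa/(1+\|c_2\|_\infty)$. Let $\mathcal C$ be the set of pairs $(\phi_1,\phi_2)$ whose restrictions to $S$ and to $S^c$ are continuous and which satisfy
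$$|\phi_1|\le C_1,\qquad\phi_2\ge-C_2,\qquad\phi_1+\alpha\phi_2\le C_1+\alpha C_2.$$
This set is uniformly bounded and convex. It is closed under locally uniform convergence on $S$ and on $S^c$.

For $\phi\in\mathcal C$, define $A_n$ as in (7.1). Let $\pi(x,\cdot)$ be the probability on $K_n$ proportional to $(\phi_1(y)-c_1(x,y)-A_n(x)+1/n)^+$. Put
$$\bar A_n(x)=\sum_y\pi(x,y)[\phi_1(y)-c_1(x,y)]\in[A_n(x)-1/n,\,A_n(x)].$$
With $\chi(s)=\min(1,ns^+)$, take the rates
$$a_n=n^2\chi(\bar A_n-\phi_1),\qquad b_n=n\,\chi(G_2-\phi_2).$$
At time $\zeta$, player I injects with probability $\chi(\bar A_n-G_1)(X_\zeta)$. Every target is drawn from $\pi(X_\tau,\cdot)$. He injects only where $\bar A_n>-C_1$, so he uses only $\Gamma_n$. Let $\mathcal T\phi$ be the pair of one-spell payoffs of these rules, with $\psi_1=\phi_1$ and $\psi_2=\phi_2\vee G_2$.

If the running payoff is at most $\beta C$ and the mean terminal payoff is at most $C$, then the one-spell payoff is at most $C$. The same holds for lower bounds. The running payoffs $f_i+\mathcal J\phi_i$ and the terminal payoffs $G_i$ satisfy the bounds required by $\mathcal C$. At an injection, player I receives on average $\bar A_n\in[-C_1,C_1]$, and player II receives at least $G_2+d$. Also
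$$\psi_1-c_1+\alpha(\psi_2-c_2)\le\psi_1+\alpha\psi_2\le C_1+\alpha C_2.$$
So $\mathcal T$ preserves the three inequalities.

The functions $\mathcal T\phi$ are equicontinuous on $S^c$, by their explicit form. On $S$, the Markov property gives
$$|\mathcal T\phi-P_\varepsilon\mathcal T\phi|(x)\le C\big(n^2\varepsilon+\mathbb P_x(\zeta\le\varepsilon)\big),$$
so they are locally equicontinuous by (T1). The map $\mathcal T$ is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $\phi^n$, and (7.2) follows from the strong Markov property.

*Proof of (7.3) and (7.4).* Write $I_t=\beta t+\int_0^t(a_n+b_n)(X_s)\,ds$. The process
$$e^{-I_t}\phi_1^n(X_t)+\int_0^te^{-I_s}(f_1+\mathcal J\phi_1^n+a_n\bar A_n+b_nG_1)(X_s)\,ds,$$
stopped at $\zeta$, is a martingale. Integration by parts removes $a_n$ from the exponent and replaces $a_n\bar A_n$ by $a_n(\bar A_n-\phi_1^n)\ge0$. Dropping this term leaves a bounded supermartingale. Since $\phi_1^n\ge G_1$ off $S$, optional stopping gives (7.3). The same argument, with $b_n(G_2-\phi_2^n)\ge0$, gives (7.4).

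*Proof of (7.5).* Off $S$ we have $w_n\ge0$ and $\max(G_1,\bar A_n-1/n)\le\phi_1^n\le A_n\vee G_1$.

Let $T\le\zeta$ be the first time that $w_n(X)\ge-1/n$. Before $T$ we have $b_n=n$, so $\mathbb E_x(T\wedge\rho)\le1/n$. Then (7.2) gives $w_n(x)\ge-\omega(1/n)-1/n$.

Next let $T\le\zeta$ be the first time that $\phi_1^n(X)\ge\bar A_n(X)-1/n$. Before $T$ we have $a_n=n^2$. Hence $\mathbb E_x(T\wedge\tau)\le n^{-2}$ and $\mathbb P_x(\rho<T\wedge\tau)\le1/n$. Outside the last event, the mean terminal payoff in (7.2) is at least $A_n(X_{T\wedge\tau})-2/n$. The functions $A_n$ share the modulus of continuity of $c_1$, so $\phi_1^n\ge A_n-\delta_n$.

*Proof of (7.6).* For $z\in\Sigma_n$, the expectation of the last two terms in (7.4) is at most $G_2(z)-\mathbb E_zY^{2,n}_{T\wedge\tau}\le\omega(\mathbb E_zT)$. Removing the discount factors costs at most $C\,\mathbb E_zT$. Therefore
$$d\,\mathbb P_z(\tau\le T,\ \eta\ne\dagger)+\mathbb E_z[w_n^+(X_T);\,T<\tau]\le\omega(\mathbb E_zT)+\delta_n.$$
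On $\{\tau\le T<\zeta\}$ we have $\eta\ne\dagger$ and $w_n^+\le C$. This gives (7.6). $\square$

### Limits of Markov Rules

Stable convergence is recalled in (T5). The symmetric diffusion $\tilde{\mathbb P}_x$ and the measure $\tilde{\mathbb P}_S=\int_S\tilde{\mathbb P}_x\,dx$ are described in (T3).

**Lemma 7.2.** *Let rules $u_n$ with rates $a_n$ converge stably under $\mathbb P$ to $\bar u$. Write $\Lambda^n$ and $\bar\Lambda$ for the survival functions, and fix $t>0$.*

*(i) Almost surely $\bar u$ has no mass at time $t$, and $\Lambda_t^n\rightharpoonup\bar\Lambda_t$.*

*(ii) If $W_n\rightharpoonup W$, then $\Lambda_t^n\,(W_n\circ\theta_t)\rightharpoonup\bar\Lambda_t\,(W\circ\theta_t)$. In particular, $\bar u|_{(t,\infty]}=\bar\Lambda_t\bar u^t$ a.s.*

*(iii) As $s\downarrow0$, $1_{\{s<\zeta\}}\bar\Lambda_{t-s}\circ\theta_s\to\bar\Lambda_t$ in probability.*

*Proof.* By stopping at the exit time of a large ball, we may assume that $S$ is bounded. Let $Q_t^ng(x)=\tilde{\mathbb E}_x[\Lambda_t^ng(X_t)]$ and $R_n=\int_0^\infty e^{-t}Q_t^n\,dt$.

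By (T3), the $R_n$ are self-adjoint on $L^2(S)$, have spectrum in $[0,1]$, and are uniformly bounded from $L^2(S)$ to $H_0^1(S)$. By Rellich's theorem, every subsequence has a further subsequence along which $R_n\to R$ strongly. It suffices to argue along such a subsequence.

Put $g_t(z)=e^{t-t/z}$ and $g_t(0)=0$. This function is continuous on $[0,1]$, so $Q_t^n=g_t(R_n)$ converges strongly to $Q_t=g_t(R)$. The operator $Q_t$ is continuous in $t>0$.

Stable convergence gives $\tilde{\mathbb E}_S\bar\Lambda_t=\langle1,Q_t1\rangle$ for all but countably many $t$. By right-continuity this holds for all $t>0$. The right side is continuous, which proves (i).

For (ii), it suffices to test under $\tilde{\mathbb P}_S$ on $[0,t]$, and under the original law afterwards, against $H\,(H'\circ\theta_t)$. Here $H'$ is bounded and $H=\prod_{j=0}^kh_j(X_{t_j})$, with bounded $h_j$ and $0=t_0<\dots<t_k=t$. The expectation equals $\langle p_n,z_n\rangle$, where
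$$p_n=h_kQ^n_{t_k-t_{k-1}}\cdots h_1Q^n_{t_1}h_0,\qquad z_n(x)=\mathbb E_x[H'W_n].$$
The $p_n$ converge strongly in $L^2(S)$, and $z_n\rightharpoonup z=\mathbb E_\cdot[H'W]$. Hence $\langle p_n,z_n-z\rangle\to0$. Also $\langle p_n,z\rangle=\tilde{\mathbb E}_S[H\Lambda_t^nz(X_t)]\to\tilde{\mathbb E}_S[H\bar\Lambda_tz(X_t)]$ by (i). This proves the first claim of (ii). The second follows by passing to the limit in (4.3).

Finally, the variable in (iii) dominates $\bar\Lambda_t$ by (ii). Its $\tilde{\mathbb P}_S$-integral is at most $\langle1,Q_{t-s}1\rangle$, which tends to $\tilde{\mathbb E}_S\bar\Lambda_t$. $\square$

The next lemma is the reason that no public signal is needed.

**Lemma 7.3.** *Let $\Lambda^{1,n},\Lambda^{2,n}$ be the survival functions of the rules in Lemma 7.1, and put $\Lambda^{12,n}=\Lambda^{1,n}\Lambda^{2,n}$. Suppose the three corresponding rules converge stably, and that their limits have survival functions $\bar\Lambda^1,\bar\Lambda^2,\bar\Lambda^{12}$. Then $\bar\Lambda^{12}=\bar\Lambda^1\bar\Lambda^2$ a.s.*

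*Proof.* Again we may assume that $S$ is bounded. Fix $t>0$, and work under $\tilde{\mathbb P}_S$ on the event $\{t<\zeta\}$. Split $[0,t]$ into cells of length $h$. For a survival function $\Lambda$, write $\Lambda_{[j]}=\Lambda_h\circ\theta_{jh}$. By Lemma 7.2(ii), each of the three limits at time $t$ is the product of its cell factors. We have
$$\bar\Lambda^{12}_{[j]}-\bar\Lambda^1_{[j]}\bar\Lambda^2_{[j]}=U_j-V_j,\qquad V_j=(1-\bar\Lambda^1_{[j]})(1-\bar\Lambda^2_{[j]}),$$
where $U_j\ge0$ is the weak* limit of $U_j^n=(1-\Lambda^{1,n}_{[j]})(1-\Lambda^{2,n}_{[j]})$. Also $\bar\Lambda^{12}_{[j]}\le\bar\Lambda^2_{[j]}$.

*Upper bound.* Telescoping the two products gives
$$\bar\Lambda^{12}_t-\bar\Lambda^1_t\bar\Lambda^2_t\le\sum_jU_j\prod_{l\ne j}\bar\Lambda^2_{[l]}.$$
By repeated use of Lemma 7.2(ii), the integral of the right side is the limit of the integrals of $\sum_jU_j^n\prod_{l\ne j}\Lambda^{2,n}_{[l]}$.

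Given $X$, let $\Pi_1,\Pi_2$ be independent Poisson processes on $[0,t]$ with intensities $a_n(X_s)$ and $b_n(X_s)$. The last sum is the conditional probability that $\Pi_2$ is non-empty and lies in a single cell, which also meets $\Pi_1$. In that case at least one of the following occurs:

- the first point of $\Pi_2$ is followed within time $h$ by a point of $\Pi_1$;
- the last point of $\Pi_2$ is preceded within time $h$ by a point of $\Pi_1$.

At each point of $\Pi_2$ the state lies in $\Sigma_n$. By the Markov property, (7.6) and (T3), the first event has measure at most $|S|(\omega(h)+\delta_n)$. Time reversal on $[0,t]$ preserves $\tilde{\mathbb P}_S$ on $\{t<\zeta\}$ and exchanges the two events. So the second event has the same bound. Letting $n\to\infty$ and then $h\to0$ gives $\bar\Lambda^{12}_t\le\bar\Lambda^1_t\bar\Lambda^2_t$.

*Lower bound.* Put $g(x)=\tilde{\mathbb E}_x\int_0^\infty e^{-s}\bar\Lambda^2_s\,ds$. This is the weak limit of the resolvents $R_n1$ for the rates $b_n$, so $g\in H_0^1(S)$. By (T3), choose a version with values in $[0,1]$ for which $g(X_s)$ is continuous on $[0,\zeta)$. By Lemma 7.2(ii),
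$$e^{-s}\bar\Lambda^2_s\,g(X_s)+\int_0^se^{-s'}\bar\Lambda^2_{s'}\,ds'$$
is the right-continuous martingale closed by $\int_0^\infty e^{-s'}\bar\Lambda^2_{s'}\,ds'$. It therefore starts at $g(X_0)$, and it is continuous by (T2). Hence $g(X_s)=0$ at every atom $s\in[0,\zeta)$ of player II's limit rule.

Given $X$, draw $\tau$ and $\rho$ independently from the two limit rules. They can coincide only at an atom, so $g(X_\rho)=0$ a.s. on $\{\tau=\rho<\zeta\}$. Telescoping in the other order gives
$$\bar\Lambda^1_t\bar\Lambda^2_t-\bar\Lambda^{12}_t\le\sum_j\Big(V_j\prod_{l<j}\bar\Lambda^1_{[l]}\bar\Lambda^2_{[l]}\Big)\prod_{l>j}\bar\Lambda^2_{[l]}.$$
The bracket is the conditional probability that $\tau$ and $\rho$ both fall in cell $j$.

Fix $\delta\in(0,t)$. If cell $j$ ends by time $t-\delta$, the conditional expectation of the last product, given $\mathcal F_{(j+1)h}$, is at most $g(X_{(j+1)h})/(1-e^{-\delta})$. As $h\to0$, the upper limit of the integrated contribution of these cells is at most
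$$(1-e^{-\delta})^{-1}\,\tilde{\mathbb E}_S[g(X_\rho);\,\tau=\rho<\zeta]=0.$$
The other cells contribute at most $\tilde{\mathbb P}_S(t-\delta-h<\rho\le t)$. This tends to zero with $h$ and $\delta$, by Lemma 7.2(i). So equality holds for each $t>0$, and for all $t$ by right-continuity. $\square$

A stable limit is defined only for almost every initial state. However, $X_s$ has a density for $s>0$, so $\bar u^s$ is defined under every $\mathbb P_x$, and $u_n^s\to\bar u^s$ stably under $\mathbb P_x$. From now on $\varepsilon$ tends to zero through the values $1/k$.

**Lemma 7.4.** *Let $\bar u$ be as in Lemma 7.2. For each $x\in S$, one of the following holds $\mathbb P_x$-a.s.:*

*(a) $\bar u^\varepsilon$ converges in total variation to a rule with no mass at time $0$;*

*(b) the time marginal of $\bar u^\varepsilon$ converges weakly to the point mass at $0$. We then call $x$* immediate *for $\bar u$.*

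*There is a Markov rule $\hat u$ that equals the limit in case (a) and acts at time $0$ from all other points of $\mathbb R^p$. At those points its mark may follow any Borel kernel allowed by Definition 4.1. For a.e. $x$, we have $\bar u=\hat u$ in case (a), and $\bar u$ acts at time $0$ otherwise.*

*Proof.* Put $\bar\Lambda_{s,t}=\bar\Lambda_{t-s}\circ\theta_s$. For fixed $0<s<t$, Lemma 7.2(ii) gives $\bar u^s|_{(t,\infty]}=\bar\Lambda_{s,t}\bar u^t$, $\mathbb P_x$-a.s. So $\bar\Lambda_{\varepsilon,t}$ decreases to a limit $\Lambda_t$, and $\Lambda_t=\Lambda_\varepsilon\bar\Lambda_{\varepsilon,t}$.

By Blumenthal's law, $\Lambda_\varepsilon$ increases to a constant $m$. Then $\Lambda_t=m\Lambda_t$, so $m\in\{0,1\}$. If $m=0$, we have (b). If $m=1$, then $\|\bar u^{\varepsilon'}-\bar u^\varepsilon\|\le2(1-\Lambda_\varepsilon)$ for $\varepsilon'<\varepsilon$. This gives (a), and for each $t>0$ the limit satisfies
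$$\hat u|_{(t,\infty]}=\Lambda_t\,\bar u^t\quad\text{a.s.}\tag{7.7}$$

We now choose a version of $\hat u$ that does not depend on $x$. On a path starting in $S$, let $\hat u$ be the total variation limit of $\varepsilon^{-1}\int_0^\varepsilon\bar u^s\,ds$ if this limit exists. On all other paths let $\hat u$ act at time $0$.

In case (b), these averages concentrate near time $0$ but give it no mass, so the limit does not exist. In case (a), let $\Lambda$ denote the right-continuous survival function of the limit in (7.7). By Fubini's theorem, almost every path satisfies (7.7) for a.e. $t$. On such a path, for every $s\ge0$ with $\Lambda_s>0$,
$$\bar u^t=\hat u|_{(t,\infty]}/\Lambda_t\longrightarrow\hat u|_{(s,\infty]}/\Lambda_s$$
in total variation, as $t\downarrow s$ outside a null set. For $s=0$ this shows that the two definitions of $\hat u$ agree. For general $s$ it is (4.3).

The last assertion follows from Lemma 7.2(ii) and (iii), since (iii) gives $\Lambda_t=\bar\Lambda_t$, $\mathbb P$-a.s. on $\{X_0\in S\}$. $\square$

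### Payoffs at the Targets

Return to the objects of Lemma 7.1. Pass to a subsequence along which all of the following hold:

- $\phi_i^n\rightharpoonup\bar\phi_i$ and $(\phi_1^n-G_1)^\pm\rightharpoonup D^\pm$;
- $A_n\to A$ locally uniformly;
- the three rules in Lemma 7.3 converge stably, with $u_n\to\bar u$ and $v_n\to\bar v$.

Let $\Sigma\subset S$ and $\Gamma\subset\mathbb R^p\times K$ be the sets of subsequential limits of points of $\Sigma_n$ and $\Gamma_n$. Then $\Sigma$ is closed in $S$, and $\Gamma$ is a closed set of affordable injections. Define the upper semicontinuous function
$$\psi_1(y)=\sup\{\limsup_n\phi_1^n(y_n):\ y_n\in K_n,\ y_n\to y\}.$$
Compactness of $K$ gives $A=\mathcal M\psi_1$.

**Lemma 7.5.** *(i) Every point that is immediate for $\bar v$ lies in $\Sigma$. If $y\in\Sigma$, then $y$ is not immediate for $\bar u$, and $P_\varepsilon\bar\phi_2(y)\to G_2(y)$.*

*(ii) Suppose $(x_n,y_n)\in\Gamma_n$ converges to $(x,y)$ along a subsequence. Then $y$ is not immediate for $\bar u$, and the limit $\psi_2(y):=\lim_\varepsilon P_\varepsilon\bar\phi_2(y)$ exists. Along the subsequence,*
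$$\phi_1^n(y_n)\to\psi_1(y)=A(x)+c_1(x,y),\qquad\phi_2^n(y_n)\to\psi_2(y).$$

*Proof.* We use the following criterion for either player. Suppose that, along a subsequence, $z_n\to y\in S$ and $\mathbb E_{z_n}\Lambda_t^n\ge c>0$ for some fixed $t>0$. Since $\Lambda_t^n\le\Lambda^n_{t-\varepsilon}\circ\theta_\varepsilon$, (T1) gives $\mathbb E_y\bar\Lambda_{\varepsilon,t}\ge c$ for all $\varepsilon<t$. So $y$ is not immediate.

(i) If $y\in S\setminus\Sigma$, then $b_n$ vanishes on a fixed neighbourhood of $y$ for large $n$, and the criterion applies to $\bar v$.

If $z_n\in\Sigma_n$ tends to $y\in S$, then (7.6) with a small constant $T$ shows that the criterion applies to $\bar u$. Also, by (7.5) and (7.6),
$$P_\varepsilon|w_n|(z_n)\le\omega(\varepsilon)+\delta_n+C\,\mathbb P_{z_n}(\zeta\le\varepsilon).$$
Let $n\to\infty$, using (T1), and then let $\varepsilon\to0$. This gives $P_\varepsilon\bar\phi_2(y)\to G_2(y)$.

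(ii) By (7.1), $\phi_1^n(y_n)\to A(x)+c_1(x,y)$. This limit is at most $\psi_1(y)$ by definition. It is at least $\psi_1(y)$ because $A=\mathcal M\psi_1$.

For $y'\in K_n$, (7.1) and A.4 give $\phi_1^n(y_n)\ge\phi_1^n(y')-c_1(y_n,y')+\kappa-1/n$. Hence
$$(\phi_1^n-A_n)(y_n)\ge\kappa-1/n.\tag{7.8}$$

Take $R\in(0,1/2)$ with $2R<\operatorname{dist}(K,S^c)$, and put $R_n=\min\{R,\operatorname{dist}(y_n,\Sigma_n)\}$. We claim that, if $R$ is small and $n$ is large, then
$$a_n=b_n=0\quad\text{on }B(y_n,R_n/2).\tag{7.9}$$
Let $T$ be the exit time of $B(y_n,R_n)$, a ball on which $b_n=0$. Put $g_n=\phi_1^n-A_n+\delta_n\ge0$ and $H_n(z)=\mathbb E_zg_n(X_T)$. Inequality (7.3) gives
$$H_n(z)\le g_n(z)+\omega(R^2).$$
An injection pays player I at most $A_n$, so (7.2) gives
$$g_n(y_n)\le H_n(y_n)+\delta_n+\omega(R^2).$$
Suppose $a_n(z)>0$ for some $z\in B(y_n,R_n/2)$. Then $g_n(z)\le\delta_n$. Harnack's inequality (T4) gives $H_n(y_n)\le CH_n(z)$, and so $g_n(y_n)\le C(\delta_n+\omega(R^2))$. This contradicts (7.8) when $R$ is small and $n$ is large. Fix such an $R$.

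It now suffices to consider two kinds of further subsequence.

*Case 1: $\inf R_n>0$.* Both rates vanish on a fixed ball around $y$, so the criterion shows that $y$ is not immediate. By (7.2), $\phi_2^n(y_n)-P_\varepsilon\phi_2^n(y_n)$ tends to zero with $\varepsilon$, uniformly in large $n$. By (T1), $P_\varepsilon\phi_2^n(y_n)\to P_\varepsilon\bar\phi_2(y)$. So both limits in the statement exist and are equal.

*Case 2: $R_n\to0$.* Then $y\in\Sigma$. By (i), it remains only to prove that $w_n(y_n)\to0$. For terms with $R_n=0$ this follows from (7.5).

Otherwise choose $z_n\in\Sigma_n$ with $|z_n-y_n|=R_n$. Apply (7.6) at $z_n$, with $T$ the first time that $X$ reaches $\bar B(y_n,R_n/4)$ or leaves $B(y_n,2R_n)$. By (T4),
$$c_0\min_{\bar B(y_n,R_n/4)}w_n^+\le\omega(R_n^2)+\delta_n\to0.$$
By (7.2) and (7.9), the non-negative function $w_n+\delta_n$ is within $\omega(R_n^2)$ of a non-negative harmonic function on $B(y_n,R_n/2)$. Harnack's inequality therefore gives $w_n(y_n)\to0$. $\square$

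We can now prove the main theorem.

### Proof of Theorem 5.1

Define $Y^i$, $\Delta_i$ and $Z_i$ by (6.1)–(6.2), using $\bar\phi_i$ and the functions $\psi_i$ above. We need $\Delta_2$ only on $\Gamma$, where Lemma 7.5 defines it. On $\Gamma$ we have $\Delta_1=A-G_1$ and $\Delta_2\ge d$.

*Step 1: convergence of payoffs.* We show that
$$\bar\phi_i(x)=\mathbb E_xZ_i(\bar u,\bar v)\quad\text{for a.e. }x.\tag{7.10}$$

By A.2, $F_n:=\mathcal J(\phi_i^n-\bar\phi_i)\rightharpoonup0$. For $0<s<t$, (T1) gives
$$\mathbb E_x[F_n(X_s)F_n(X_t)]=P_s(F_nP_{t-s}F_n)(x)\to0.$$
Hence $Y_t^{i,n}-Y_t^i\to0$ in $L^2(\mathbb P_x)$. The time derivatives of these differences are bounded by $Ce^{-\beta t}$. So the convergence is uniform on $[0,\infty]$, in probability, under every $\mathbb P_x$. By Lemma 7.3, the first term of $Z_i^n(u_n,v_n)$ converges weak* to the first term of $Z_i(\bar u,\bar v)$.

By Lemma 7.5(ii) and (7.5), $\Delta_i^n(x_n,y_n)\to\Delta_i(x,y)$ along every convergent subsequence of points of $\Gamma_n$. A diagonal argument shows that $\Delta_i$ is continuous on $\Gamma$. Extend $\Delta_i|_\Gamma$ to a bounded continuous function $\hat\Delta_i$ on $\mathbb R^p\times K^\dagger$ that vanishes at $\dagger$, with $\hat\Delta_2\ge0$. Then $\Delta_i^n-\hat\Delta_i\to0$ uniformly on bounded parts of $\Gamma_n$. By stable convergence, $\bar u$ uses only injections in $\Gamma$. We may therefore replace both $\Delta_i^n$ and $\Delta_i$ by $\hat\Delta_i$.

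In the second term of (6.2), replace $1_{\{t\le s\}}$ by $1$ for $t\in[0,h]$, and by $1_{\{s>jh\}}$ for $t\in(jh,(j+1)h]$ with $j\ge1$. For $(u_n,v_n)$ this changes the payoff only on $\{\rho<\tau\le\rho+h,\ \eta\ne\dagger\}$. By (7.6), that event has probability at most $\omega(h)+\delta_n$.

The contribution of $[0,h]$ converges by Lemma 7.2(i). The contribution of cell $j\ge1$ is
$$e^{-\beta jh}\,\Lambda^{12,n}_{jh}\,\Big(\int_{[0,h]\times K^\dagger}e^{-\beta t}\hat\Delta_i(X_t,y)\,u_n(dt,dy)\Big)\circ\theta_{jh}.$$
By Lemmas 7.2 and 7.3, it converges weak* to
$$\bar\Lambda^2_{jh}\int_{(jh,(j+1)h]\times K^\dagger}e^{-\beta t}\hat\Delta_i(X_t,y)\,\bar u(dt,dy).$$
The sum over $j$ converges uniformly in $n$, because of discounting. As $h\to0$, the weight $\bar\Lambda^2_{jh}$ attached to time $t$ tends to $\bar v([t,\infty])$. Hence $Z_i^n(u_n,v_n)\rightharpoonup Z_i(\bar u,\bar v)$, which proves (7.10).

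*Step 2: rules and payoffs at every point.* Let $\hat u,\hat v$ be the Markov rules given by Lemma 7.4. We must specify the mark of $\hat u$ at the points from which it acts at time $0$.

For a.e. such $x$, use the mark law of $\bar u$. It selects only injections in $\Gamma$. If $x\notin S$, it gives player I the payoff $(A\vee G_1)(x)$, by (7.5) and (7.10).

On the remaining null set, choose $\dagger$ if $x\notin S$ and $A(x)\le G_1(x)$. Otherwise choose the lexicographically least $y$ with $(x,y)\in\Gamma$. Such a $y$ exists by (7.1) if $A(x)>G_1(x)$, and by closedness of $\Gamma$ if $x$ is immediate. Thus $\hat u$ uses only $\Gamma$, from every initial state.

Put $\phi_i(x)=\mathbb E_xZ_i(\hat u,\hat v)$. By (7.10) and Lemma 7.4, $\phi_i=\bar\phi_i$ a.e. By A.2 and (T1), replacing $\bar\phi_i$ by $\phi_i$ does not change $Y^i$ under any $\mathbb P_x$.

We claim that, for $x\in S$,
$$\bar\phi_i(X_\varepsilon)\to\phi_i(x)\quad\text{in }L^1(\mathbb P_x),\tag{7.11}$$
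except possibly when $i=2$ and $x$ is immediate for $\bar u$. By (7.10),
$$\bar\phi_i(X_\varepsilon)=\mathbb E_x[Z_i(\bar u^\varepsilon,\bar v^\varepsilon)\mid\mathcal F_\varepsilon]+O(\varepsilon).$$
By Lemma 7.5(i), $x$ is not immediate for both players. This leaves three cases.

- If $x$ is immediate for neither, then $Z_i(\bar u^\varepsilon,\bar v^\varepsilon)\to Z_i(\hat u,\hat v)$ by convergence in total variation.
- If $x$ is immediate for $\bar v$ only, the limit is $G_i(x)=Z_i(\hat u,\hat v)$.
- If $x$ is immediate for $\bar u$ only and $i=1$, the limit is $A(x)=Z_1(\hat u,\hat v)$.

Backward martingale convergence and Blumenthal's law now give (7.11).

*Step 3: deviations within a spell.* Off $S$, player I already receives $A\vee G_1$ and player II has no choice. So let $x\in S$. A randomised stopping time is a mixture of its quantiles, which are stopping times. It therefore suffices to consider pure deviations.

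Suppose player I injects at a stopping time $T$, where $T=\infty$ means that he does not inject. Since $A=\mathcal M\psi_1$, his payoff is at most
$$L(T,\hat v):=\mathbb E_x\big[Y^1_{T\wedge\rho}+1_{\{T\le\rho\}}e^{-\beta T}(A-G_1)(X_T)\big],\qquad\rho\text{ drawn from }\hat v.$$
Put $T'=T\vee2\varepsilon$. By (T2), choose stopping times $T_k\uparrow T'$ with $\varepsilon\le T_k<T'$. Apply (7.3) and (7.5) from time $\varepsilon$ onwards. With $\rho$ drawn from $v_n^\varepsilon$,
$$\mathbb E_x\big[Y^{1,n}_{T_k\wedge\rho}+1_{\{T_k<\rho\}}e^{-\beta T_k}(A_n-G_1)(X_{T_k})\big]\le P_\varepsilon\phi_1^n(x)+C\varepsilon+\delta_n.$$
Let $n\to\infty$. The integrand is discontinuous in $\rho$ only at $T_k$. So we may pass to $\bar v^\varepsilon$ with an error of at most $C\,\mathbb E_x\bar v^\varepsilon(\{T_k\})$. This error tends to zero as $k\to\infty$, because the sequence $(T_k)$ takes each value only finitely often. Also $1_{\{T_k<\rho\}}\to1_{\{T'\le\rho\}}$. Hence
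$$L(T\vee2\varepsilon,\bar v^\varepsilon)\le P_\varepsilon\bar\phi_1(x)+C\varepsilon.$$

If $x$ is not immediate for $\bar v$, then Lemma 7.4(a) and (7.11) give $L(T,\hat v)\le\phi_1(x)$. If $x$ is immediate for $\bar v$, then $\phi_1(x)=G_1(x)$ and a deviation yields at most $(A\vee G_1)(x)$. But $\bar\phi_1\ge A$ a.e., so $\phi_1(x)\ge A(x)$ by (7.11). In both cases player I cannot gain.

Now suppose player II stops at $T$. If $x$ is immediate for $\bar u$, her choice has no effect. Otherwise apply (7.4) and (7.5) from time $\varepsilon$ onwards, at the stopping time $T+\varepsilon$. With $(\tau,\eta)$ drawn from $u_n^\varepsilon$,
$$\mathbb E_x\big[Y^2_{\tau\wedge(T+\varepsilon)}+1_{\{\tau<T+\varepsilon\}}e^{-\beta\tau}\hat\Delta_2(X_\tau,\eta)\big]\le P_\varepsilon\bar\phi_2(x)+C\varepsilon+o(1)\qquad(n\to\infty).$$
The integrand is lower semicontinuous in $(\tau,\eta)$, because $\hat\Delta_2\ge0$. So the inequality passes to $\bar u^\varepsilon$. Replace the event $\{\tau<T+\varepsilon\}$ by $\{\tau\le T\}$, which can only decrease the left side, and let $\varepsilon\to0$. By Lemma 7.4(a) and (7.11), her payoff is at most $\phi_2(x)$.

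Taking $T=0$, and then using Lemma 7.5 with (7.11), we obtain
$$\phi_2\ge G_2,\qquad\phi_2=G_2\ \text{ on }\Sigma,\qquad\psi_2(y)=\phi_2(y)\ \text{ whenever }(x,y)\in\Gamma.\tag{7.12}$$

*Step 4: the reply.* We show that $\psi_1=\phi_1$ on $K\setminus\Sigma$, and that $\psi_1$ lies between $G_1$ and $\phi_1$ everywhere on $K$.

Put $D_n=\phi_1^n-G_1$ and $D=\bar\phi_1-G_1$. Use (7.3) and (7.2) with $T=\varepsilon$. For an injection at a time $\tau\le\varepsilon$, we have $\Delta_1^n\le(A_n-G_1)(X_\tau)$. By (7.5), this is at most $D_n(X_\varepsilon)+\delta_n$, up to an error of mean at most $\omega(\varepsilon)$. Thus, for $x\in S$,
$$\mathbb E_x[D_n(X_\varepsilon);\,\varepsilon<\rho]-\omega(\varepsilon)\le D_n(x)\le\mathbb E_x[D_n(X_\varepsilon);\,E]+\omega(\varepsilon)+\delta_n,\tag{7.13}$$
where
$$E=\{\tau\le\varepsilon\wedge\rho,\ \eta\ne\dagger\}\cup\{\varepsilon<\tau\wedge\rho\}\supset\{\varepsilon<\rho\}.$$

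Let $y_n\to y\in K$. If $y\notin\Sigma$, then $\limsup_n\mathbb P_{y_n}(\rho\le\varepsilon)$ tends to zero with $\varepsilon$. So (7.13), (T1) and (7.11) give $\phi_1^n(y_n)\to\phi_1(y)$. Hence $\psi_1(y)=\phi_1(y)$.

For general $y$, note that (7.13) implies
$$D_n^\pm\le P_\varepsilon D_n^\pm+\omega(\varepsilon)+\delta_n\quad\text{on }S.\tag{7.14}$$
Let $n\to\infty$ and then $\varepsilon\to0$. By (T1), $\limsup_nD_n^\pm\le D^\pm$ a.e. on $S$, where $D^\pm$ are the weak* limits chosen above. Together with weak* convergence, this one-sided bound forces convergence in $L^1_{\rm loc}(S)$. So on $S$ the limits $D^\pm$ are indeed the positive and negative parts of $D$. Evaluating (7.14) at $y_n$ and using (7.11), we find
$$\limsup_nD_n^\pm(y_n)\le\lim_\varepsilon P_\varepsilon D^\pm(y)=(\phi_1(y)-G_1(y))^\pm.$$
Thus $\psi_1(y)$ lies between $G_1(y)$ and $\phi_1(y)$.

On $K$, define $q=(\phi_1-\psi_1)/(\phi_1-G_1)$ where $\phi_1\ne G_1$, and $q=0$ elsewhere. This is a Borel function with values in $[0,1]$. It vanishes off $\Sigma$ and satisfies $\psi_1=qG_1+(1-q)\phi_1$. By (7.12),
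$$qG_2+(1-q)\phi_2=\phi_2=\phi_2\vee G_2,$$
and this equals $\psi_2$ at every target that $\hat u$ uses. All the hypotheses of Theorem 6.1 now hold. $\square$

The equilibrium retains the obstacle conditions of the QVI system.

**Corollary 7.6.** *Under A.1–A.5, the equilibrium constructed above satisfies $\phi_1\ge\mathcal M\psi_1$ and $\phi_2\ge G_2$ everywhere. Every injection from $x$ goes to a maximiser in $\mathcal M\psi_1(x)$, so the target is a function of $x$ wherever that maximiser is unique. Within $S$, player II ends the game only at points where $\phi_2=G_2$.*

*Proof.* The inequalities express that acting at time $0$ is not a profitable deviation. The claim about targets is Lemma 7.5(ii).

The rates $b_n$ eventually vanish on each compact subset of $S\setminus\Sigma$. So $\bar v$ does not stop in that open set, by (T5). By Lemmas 7.4 and 7.5(i), neither does $\hat v$. Finally, $q=0$ off $\Sigma$, and $\phi_2=G_2$ on $\Sigma$. $\square$

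## 8 Examples

**Example 8.1 (the investment problem).** In Sec. 2, $\mu$ and $\sigma$ are constant, $\gamma(x,z)=z$ and $c_2=0$. Let $f_i$ and $G_i$ satisfy A.3, and let $L>\max(\kappa,2C_1+1)$.

The cost (2.1) is bounded and uniformly continuous. It satisfies A.4, because $z\mapsto\lambda z+\lambda'/z$ is subadditive on $(0,\infty)$ and truncation at $L$ preserves the inequality. For affordable injections, $y-x$ lies in a compact subset of $(0,\infty)^p$. Since $G_2$ is strictly increasing and $K$ is compact, A.5 holds.

The problem therefore has a Markov perfect equilibrium, for any number of business lines and any open solvency region. In it, every injection raises every liquidity.

The cost structure of the linear model in [CD20] is also covered, when $S$ and the jumps are bounded and targets lie in $K$. There $c_1=\kappa+\lambda|y-x|$ and $c_2=-d-\lambda'|y-x|$, and $G_2$ is Lipschitz with constant less than $\lambda'$. To make the data bounded, compose them in $x$ with the projection onto a ball containing all reachable states.

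**Example 8.2 (hitting times do not suffice).** This example is in the spirit of the one in [DGM24] for wars of attrition. Let $X$ be a one-dimensional Brownian motion, and take
$$\nu=0,\qquad r=1,\qquad S=(0,3)\cup(4,6),\qquad K=\{5\}.$$
Put $h_j(x)=\operatorname{dist}(x,\mathbb R\setminus(j-1,j))$, and let
$$G_1=G_2=0,\qquad c_1=1,\qquad c_2=-L',\qquad f_1=-Lh_1+L'h_3,\qquad f_2=h_1-Lh_2.$$

To fix $L$, let $T$ be the exit time of $(0,1)$ and put $\alpha=\mathbb E_{1/2}\int_0^Te^{-t}h_1(X_t)\,dt$. Choose $L>1/\alpha$.

To fix $L'$, note that $\mathbb E_x\zeta=x(3-x)$ on $[0,3]$. Let $T_z$ be the hitting time of $z$. There is $c>0$ such that, for all $x,z\in[0,3]$,
$$\mathbb E_x[e^{-T_z};\,T_z\le\zeta]\ge c\,\mathbb E_x\zeta,\qquad\mathbb E_x\int_0^\zeta e^{-t}h_3(X_t)\,dt\ge c\,\mathbb E_x\zeta.$$
Indeed, for $x<z$ the first expectation is $\sinh(\sqrt2x)/\sinh(\sqrt2z)$, and the case $x>z$ is symmetric. The second is positive on $(0,3)$ and has non-zero derivative at both endpoints. Choose $L'>L/c$.

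Assumptions A.1–A.5 hold, so Theorem 5.1 gives an equilibrium. Suppose there were one in which each player $i$ acts on first entering a set $E_i$, with $E_i\cap S$ closed in $S$. Player I never injects from the point $5$ onwards, since he has nothing to gain. So an injection from $[0,3]$ is worth $-1$ to him and $L'$ to player II.

*Suppose $E_1\cap[0,3]=\emptyset$.* Player II can earn a positive payoff from any point of $(0,1)$, so $E_2$ misses $(0,1)$. If $E_2$ also missed $[1,2]$, her payoff from $3/2$ would be at most $1-L\alpha<0$. So $E_2$ meets $[1,2]$. From $1/2$, the game then lasts at least until $T$ and ends before the state enters $(2,3)$. Player I receives at most $-L\alpha<-1$, and he would gain by injecting at once.

*Suppose there is $z\in E_1\cap[0,3]$.* By never stopping, player II earns at least $(cL'-L)\mathbb E_x\zeta>0$ from each $x\in(0,3)$. So any point of $E_2\cap(0,3)$ must belong to $E_1$. At such a point player I would obtain $0$ instead of $-1$ by not injecting. Hence $E_2\cap(0,3)=\emptyset$. Then never injecting gives player I at least $(cL'-L)\mathbb E_z\zeta\ge0$ from $z$, which is better than $-1$.

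Both cases are contradictory. This game has no equilibrium of the form produced by the verification theorems of [Mgu18a] and [CD20].

## Appendix

The proofs use the following standard facts. Facts (T1)–(T4) hold under A.1.

**(T1)** For $t>0$, $X_t$ has under $\mathbb P_x$ a density with a Gaussian upper bound. This density is continuous in $x$ as an element of $L^1$ [Aro68]. Consequently, $P_tF_n(x_n)\to P_tF(x)$ if $F_n\rightharpoonup F$ and $x_n\to x$. Also, $P_tF\to F$ in $L^1_{\rm loc}$ as $t\to0$, for bounded Borel $F$.

**(T2)** For $X$ and for the diffusion in (T3), every right-continuous martingale is continuous. This follows from uniqueness in the martingale problem and [JS03, Theorem III.4.29]. Hence every stopping time $T>0$ is the increasing limit of stopping times $T_k<T$.

**(T3)** Let $\tilde{\mathbb P}_x$ be the law of the diffusion with generator $\frac12\operatorname{div}(\sigma\sigma^\top\nabla\,\cdot)$. Its drift differs from $\mu$ by a bounded function. By Girsanov's theorem, $\tilde{\mathbb P}_x$ and $\mathbb P_x$ are equivalent on $\mathcal F_t$, at total variation distance at most $C\sqrt t$. For bounded $S$, the following hold [FOT11, §§4.1, 4.2, 4.4 and 6.1].

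- The restriction of $\tilde{\mathbb P}_S$ to $\{t<\zeta\}$ is invariant under time reversal on $[0,t]$.
- Killing at $\zeta$ and at a bounded rate $a$ gives the self-adjoint semigroup of the form $\frac12\int\nabla g\cdot\sigma\sigma^\top\nabla g+\int ag^2$ on $H_0^1(S)$.
- Every $g\in H_0^1(S)$ has a version for which $g(X_s)$ is continuous on $[0,\zeta)$, $\tilde{\mathbb P}_S$-a.s.

**(T4)** Let $R\le1$. A non-negative function that is harmonic for $X$ on $B(y,R)$ satisfies $\sup\le C\inf$ on $\bar B(y,R/2)$ [GT01, Theorem 8.20]. Radial barriers give two further bounds. The exit time of $B(y,2R)$ has mean at most $CR^2$. From a point at distance $R$ from $y$, the process reaches $\bar B(y,R/4)$ before leaving $B(y,2R)$ with probability at least some $c_0>0$.

**(T5)** Kernels $u_n$ converge *stably* to $\bar u$ if $\mathbb E\int h\,du_n\to\mathbb E\int h\,d\bar u$ for every bounded $h$ that is measurable in the path and continuous in $(t,y)$. Every sequence of rules has a subsequence that converges stably under $\mathbb P$ to a kernel which is $\mathbb P$-a.s. a rule. The portmanteau theorem holds for integrands that are semicontinuous in $(t,y)$ [BC77, JM81].
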